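\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\xref}{x_{\mathrm{ref}}}
\newcommand{\fs}{f_{\mathrm{short}}}
\newcommand{\fl}{f_{\mathrm{long}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Len}{Len}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
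\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Score-Guided Transport:\\ Optimal Training-Free Editing in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An editor should turn a sample of a source distribution into a sample of a target distribution while changing it as little as possible. We ask how close an efficient editor can come to the optimal transport cost when it sees the distributions only through pre-trained scores. We introduce Score-Guided Transport (SGT), which follows any Wasserstein-Lipschitz path of prompt-conditional distributions in $\R^D$ with distortion at most the length of the path, up to arbitrarily small errors. On a geodesic this is the optimal transport cost. SGT runs in polynomial time, uses no training and no Jacobians, and tolerates $L^2$ score error. It needs no log-concavity, smoothness or Poincar\'e inequality. We also determine how many intermediate prompts are required. With $m\le D^{1/2-c}$ equal steps along a geodesic of bounded speed, the best approximation ratio achievable with polynomially many queries is $\Theta(\sqrt{D/\log D}/m)$. For $m\gg\sqrt D$, SGT achieves $1+o(1)$. In particular, every efficient editor that consults only the source and target prompts loses a factor $\Omega(\sqrt{D/\log D})$ in the worst case.
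\end{abstract}

\section{Introduction}

Pre-trained diffusion and Rectified Flow (RF) models \citep{liu} are widely used to edit images without further training. An edit has two goals: the output should be a realistic sample for the target prompt, and it should stay close to the input. If the input has law $p_{\rm src}$ and the output must have law $p_{\rm tgt}$, the least possible root-mean-square change is the Wasserstein distance $W_2(p_{\rm src},p_{\rm tgt})$. Two families of training-free editors are in common use, and neither is known to approach this limit for general data.

\paragraph{Noising and Proximal Guidance:} SDEdit \citep{meng} adds noise to the input and removes it with the target model. Score-Guided Proximal Projection (SGPP), due to Bansal and Scott \citep{bansal}, combines the target score with a quadratic attraction to the input, and its fixed points are related to a manifold-constrained posterior mode. Both methods have a parameter that trades fidelity for realism. For SDEdit the cost is easy to estimate. Noise of size $W_2/\delta$ per coordinate brings the two distributions within $\delta$ in total variation, and the resulting change is $O(W_2\sqrt D/\delta)$.

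\paragraph{Inversion and Velocity Differences:} Inversion methods \citep{su,rout} map the input to noise and regenerate it. FlowEdit \citep{kulikov} and its successors \citep{lu,faithful} build a direct path, with the stated aim of lowering the transport cost. They succeed empirically, but we know of no bound on their cost relative to the optimum for general data.

\medskip
We show that the factor $\sqrt D$ is essentially unavoidable if only the source and target prompts are used, and that it disappears once the model is also evaluated at enough prompts along a short path between them.

\begin{itemize}
\item \textbf{Optimal Editing Along a Path (Theorem \ref{thm:path}):} Given scores along a Wasserstein-Lipschitz path of arbitrary distributions, SGT produces realistic samples along the path with distortion at most its length, up to arbitrarily small errors. It runs in polynomial time. On a geodesic it attains the optimal transport cost and the whole optimal fidelity--realism curve.

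\item \textbf{The Number of Prompts (Theorem \ref{thm:lower}, Corollary \ref{cor:sharp}):} With $m\le D^{1/2-c}$ steps along a geodesic of bounded speed, the optimal ratio is $\Theta(\sqrt{D/\log D}/m)$, and SGT achieves it. For a constant ratio, $\sqrt D$ prompts suffice and $\Omega(\sqrt{D/\log D})$ are necessary. The lower bound holds even for scores that are accurate at every point and noise level.
\end{itemize}

The scores describe each distribution separately and do not say which source image should become which target image. The least costly velocity field solves a weighted Poisson equation in $D$ dimensions, and the associated Markov chain may take exponentially long to mix. Our main observation is that mixing is unnecessary. The length of the path bounds the right-hand side of the equation in a dual energy norm. That bound is enough to solve the equation, to the accuracy that transport requires, with a short run of noising and denoising.

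\section{Preliminaries and Notation}

\textbf{Scores and Rectified Flow.} All distributions are on $\R^D$ and have finite second moments. We write $p^v=p*\N(0,vI)$ and $S_p(x,v)=\nabla\log p^v(x)$. For the RF process $X_t=(1-t)X_0+tZ$ with $X_0\sim p$, Tweedie's formula gives
\[
-\sqrt v\,S_p\Big(\frac{x}{1-t},v\Big)=x+(1-t)\,\E[Z-X_0\mid X_t=x],\qquad v=\frac{t^2}{(1-t)^2}.
\]
So one evaluation of an RF velocity is one score query. Each prompt defines a distribution $p$, which we access only through a measurable estimate $\hat S_p$.

\begin{assumption}[Score Accuracy]\label{ass}
For every available prompt and every $v>0$,
\[
v\,\E_{x\sim p^v}\|\hat S_p(x,v)-S_p(x,v)\|^2\le\varepsilon^2 .
\]
\end{assumption}

\textbf{Editors.} Given prompts with distributions $p_0,\dots,p_m$, an \emph{editor} receives $\hat x_0=\xref\sim p_0$, makes adaptive score queries, and outputs $\hat x_1,\dots,\hat x_m$. As usual for singular data, we fix a small early-stopping variance $v_0>0$. The editor is \emph{$\delta$-realistic} if $\TV(\law(\hat x_i),p_i^{v_0})\le\delta$ for all $i\ge1$. Its distortion is
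\[
\cost_\delta(i,j)=\inf_{\Prb(E)\ge1-\delta}\|(\hat x_j-\hat x_i)\mathbf 1_E\|_{L^2},
\]
where $\|\xi\|_{L^2}=(\E\|\xi\|^2)^{1/2}$ and the event $E$ may depend on auxiliary randomness. Remark \ref{rem:bounded} removes the exceptional event for bounded data.

Running time counts score queries, elementary operations on real numbers, and Gaussian or uniform draws. The letters $C,c$ denote positive absolute constants unless stated otherwise.

\section{Transport Framework: Score-Guided Transport}

\subsection{The Update Rule}

Fix a working noise level $\sigma$. We pass from $p_{i-1}$ to $p_i$ through their mixtures. For $s\in[0,1]$ consider the model
\begin{equation}\label{eq:model}
J\sim\mathrm{Bernoulli}(s),\qquad X\mid J\sim p_{i-1+J}^{v_0},\qquad U=X+\sigma Z,\qquad Y=U+\sigma Z',
\end{equation}
with independent standard Gaussians $Z,Z'$. Let $\nu_s$ and $\rho_s$ be the laws of $U$ and $Y$. Both are affine in $s$. A \emph{posterior draw} is a sample of $(J,X)$ given $U$, or given $Y$. It amounts to classifying a noisy image and then denoising it. Lemma \ref{lem:post} implements it with score queries.

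Given integers $K,N$ and a small $s_0>0$, put $h=(1-2s_0)/N$. A \emph{move at $s$} updates the current state $Y$ as follows. All newly introduced noise variables are independent.
\begin{enumerate}
\item Draw $X$ from the posterior given $Y$. Draw $Z\sim\N\big(\frac{Y-X}{2\sigma},\frac12I\big)$, which is its conditional law given $(X,Y)$.
\item Draw $G\sim\N(0,I)$ and $\theta$ uniform on $[0,\pi/2]$. Set $U_0=X+\sigma(Z\cos\theta+G\sin\theta)$.
\item For $k=0,\dots,K-1$, draw $(J_k,X_k)$ from the posterior given $U=U_k$, and draw $U_{k+1}\sim\N(X_k,\sigma^2I)$.
\item Update
\begin{equation}\label{eq:update}
Y\leftarrow Y+hV,\qquad V=\frac{\pi\sigma}{2}\Big(\sum_{k=0}^{K-1}\frac{J_k-s}{s(1-s)}\Big)G .
\end{equation}
\end{enumerate}
In words, we perturb the image in a random direction $G$ and run a short walk from there. We step along $G$ if the walk is classified as the next prompt more often than expected, and against $G$ otherwise.

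\textbf{SGT} starts from $Y\sim\N(\xref,(v_0+2\sigma^2)I)$. For $i=1,\dots,m$ it performs the moves at $s=s_0+nh$, $n=0,\dots,N-1$. It then outputs as $\hat x_i$ a posterior draw of $X$ given $Y$ with $s=1$, and carries $Y$ to the next pair of prompts.

\subsection{Realism and Fidelity}

For the analysis, fix any coupling of $p_{i-1}$ and $p_i$, with displacement $\Delta_i$. For a threshold $w>0$ define
\[
\ell_i=\|\Delta_i\|_{L^2},\qquad \beta_i=\Prb(\|\Delta_i\|>w),\qquad \Gamma=e^{w^2/(2\sigma^2)},\qquad \alpha_i=\Gamma\ell_i/\sigma .
\]
The algorithm does not know these couplings. Adding the same $\N(0,v_0I)$ noise to both members of the coupling gives a pair $(X^0,X^1)$ with $X^1-X^0=\Delta_i$. We realize (\ref{eq:model}) as $X=X^J$, with $J$ independent of the pair. For $0<s<1$ put $A=\frac{J-s}{s(1-s)}$ and
\[
f(U)=\E[A\mid U],\qquad \fl(U)=\E[A\mathbf 1_{\|\Delta_i\|>w}\mid U],\qquad \fs=f-\fl .
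\]
Since $\E[A\,g(J)]=g(1)-g(0)$, we have $f=d(\nu_1-\nu_0)/d\nu_s$. This is the change of density that a move must produce.

Let $R$ be the Markov operator of the walk $U_k\mapsto U_{k+1}$, acting on $L^2(\nu_s)$. If $P\psi(x)=\E\psi(x+\sigma Z)$, viewed as a contraction from $L^2(\nu_s)$ to $L^2(\law X)$, then $R=P^*P$. Hence $0\preceq R\preceq I$, and the energy of the walk is
\begin{equation}\label{eq:energy}
\En(\psi):=\ip{\psi}{(I-R)\psi}=\E\Var(\psi(U)\mid X).
\end{equation}
The existence of a cheap coupling forces $f$ to be nearly orthogonal to all slowly varying functions.

\begin{proposition}[Energy Bound]\label{prop:energy}
For every $\psi\in L^2(\nu_s)$, we have $|\ip{\fs}{\psi}|\le\alpha_i\,\En(\psi)^{1/2}$.
\end{proposition}

This bound takes the place of a spectral gap.

\begin{proposition}[Poisson Equation without Mixing]\label{prop:poisson}
For $g\in L^2(\nu_s)$ let $\psi_g=\sum_{k=0}^{K-1}R^kg$, so that $(I-R)\psi_g=g-R^Kg$. If $|\ip g\psi|\le\alpha\,\En(\psi)^{1/2}$ for all $\psi$, then
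\[
\En(\psi_g)\le\alpha^2\qquad\text{and}\qquad\|R^Kg\|_{L^2(\nu_s)}\le\alpha/\sqrt{2K}.
\]
\end{proposition}

The sum in (\ref{eq:update}) is an unbiased estimate of $\psi_f(U_0)$. The rotation in step 2 turns this potential into a velocity without losing a constant factor.

\begin{proposition}[One Move]\label{prop:move}
Suppose $Y\sim\rho_s$, $s_0\le s\le1-s_0-h$, and posterior draws are exact. Then $\E\|V\|^2\le3\sigma^2K^2D/s_0^2$, and the following hold.
\begin{enumerate}
\item \textbf{Realism:}
\[
\TV(\law(Y+hV),\rho_{s+h})\le h\Big(\frac{\alpha_i}{\sqrt{2K}}+2\beta_i\Big)+\frac{h^2\E\|V\|^2}{2\sigma^2}.
\]
\item \textbf{Fidelity:} $\E[V\mid X,Z]=b_{\rm short}+b_{\rm long}$, where
\[
\|b_{\rm short}\|_{L^2}\le\Gamma\ell_i,\qquad \E\|b_{\rm long}\|\le\frac{2.1\,\sigma K\sqrt D\,\beta_i^{3/4}}{\sqrt{s(1-s)}} .
\]
\end{enumerate}
\end{proposition}

Summing over moves gives the general guarantee. Its error term adapts to intrinsic dimension. Let $d$ be the smaller of $D$ and $1+\max_i\log n_i$, where $n_i\le\infty$ is the number of balls of radius $\sigma$ needed to cover the support of $p_i$.

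\begin{theorem}[Editing Along a Sequence of Prompts]\label{thm:seq}
Let $\sum_i\ell_i\le\Lambda$ with $\Lambda>0$, let $\delta\in(0,1)$, and let $0<v_0\le\sigma^2/D$. Run SGT with
\[
K=\Big\lceil\frac{32\Gamma^2\Lambda^2}{\sigma^2\delta^2}\Big\rceil,\qquad s_0=\frac{\delta}{8m},\qquad N=\Big\lceil\frac{12mK^2D}{\delta s_0^2}\Big\rceil .
\]
Assume that
\begin{equation}\label{eq:tail}
\sum_{i=1}^m\beta_i^{3/4}\le\frac{\delta}{80K\sqrt D},
\end{equation}
which holds automatically if every $\|\Delta_i\|\le w$ almost surely. Put $\mathsf P=m+D+\Gamma+\Lambda/\sigma+1/\delta+\log(\sigma^2/v_0)$, and let Assumption \ref{ass} hold with $\varepsilon\le\mathsf P^{-C}$. Then SGT runs in time $\mathsf P^C$, is $\delta$-realistic, and satisfies
\[
\cost_\delta(i,j)\le\Gamma\,(\ell_{i+1}+\dots+\ell_j)+C\sigma\sqrt d\qquad(0\le i<j\le m).
\]
\end{theorem}

\section{From Prompt Sequences to Optimal Transport}

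A model with a continuous conditioning variable, such as an attribute strength or an interpolated embedding, defines a path $(p_\lambda)_{\lambda\in[0,1]}$. Let $\Len[a,b]$ be its length on $[a,b]$, that is, the supremum of $\sum_kW_2(p_{\lambda_{k-1}},p_{\lambda_k})$ over partitions of $[a,b]$. Taking sufficiently many prompts gives our main result.

\begin{theorem}[Optimal Editing Along a Path]\label{thm:path}
Let $(p_\lambda)$ be any path with $W_2(p_\lambda,p_{\lambda'})\le\Lambda|\lambda-\lambda'|$. Let $0<\tau\le\Lambda$, $\delta\in(0,1)$ and $0<v_0\le c\tau^2/D^2$. Put $\mathsf P=D+\Lambda/\tau+1/\delta+\log(\tau^2/v_0)$, and let Assumption \ref{ass} hold with $\varepsilon\le\mathsf P^{-C}$. For an explicit $m\le\mathsf P^C$, SGT on the prompts $\lambda=i/m$ runs in time $\mathsf P^C$, is $\delta$-realistic, and satisfies
\[
\cost_\delta(i,j)\le\Len[i/m,\,j/m]+\tau\qquad(0\le i<j\le m).
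\]
In particular, if the path is a Wasserstein geodesic from $p_{\rm src}$ to $p_{\rm tgt}$, then
\[
\cost_\delta(0,m)\le W_2(p_{\rm src},p_{\rm tgt})+\tau .
\]
\end{theorem}

The distributions may be singular, or have exponentially many separated modes. The constant $1$ in front of the length cannot be improved, since $W_2$ is the least cost of any coupling.

\textbf{Comparison with the true edit.} Suppose images are generated as $F(\zeta,\lambda)$, where $\zeta$ is a latent identity and $\lambda$ is an attribute such as age. Then $\Len[0,1]\le\int_0^1\|\partial_\lambda F(\zeta,\lambda)\|_{L^2}\,d\lambda$. Up to the stated errors, SGT therefore moves images no farther than the length of the true attribute change. It does so without access to $F$, $\zeta$ or paired data.

\textbf{The fidelity--realism curve.} Write $W=W_2(p_{\rm src},p_{\rm tgt})$. By the triangle inequality, the output $y$ of any editor obeys
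\[
\|y-\xref\|_{L^2}+W_2(\law(y),p_{\rm tgt})\ge W .
\]
On a constant-speed geodesic, the output of SGT at $\lambda$ has distortion at most $\lambda W+\tau$. Its law approximates $p_\lambda$, which is at distance $(1-\lambda)W$ from the target. A single run thus traces the optimal curve.

\begin{remark}[Bounded Data]\label{rem:bounded}
Suppose all supports lie in a ball of radius $r$, and project the outputs onto it. The projection is $1$-Lipschitz and fixes the supports. So the projected output $\hat x$ at $\lambda$ satisfies $\|\hat x-\xref\|_{L^2}\le\Len[0,\lambda]+\tau+2r\sqrt\delta$ and $W_2(\law(\hat x),p_\lambda)\le\sqrt{v_0D}+2r\sqrt\delta$, with no exceptional event.
\end{remark}

\section{Connection to Two-Prompt Editors}

We now show that the intermediate prompts cannot be dispensed with.

\begin{theorem}[Few Prompts Force Large Edits]\label{thm:lower}
Let $D$ be sufficiently large, $L\ge\log D$, $1\le m\le\sqrt{D/L}/1600$, $w>0$ and $0<v_0\le w^2/(400D)$. For every randomized editor making at most $e^L$ queries, there are distributions $p_0,\dots,p_m$ and score estimates with the following properties.
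\begin{enumerate}
\item \textbf{A small edit exists:} $p_i=\law(\xi+\frac im(\xi'-\xi))$ for an optimal coupling $(\xi,\xi')$ of $p_0$ and $p_m$, with $\|\xi'-\xi\|\le mw$ and $W_2(p_0,p_m)=\sqrt{0.9}\,mw$. All supports lie in $B(0,D^3w)$.
\item \textbf{The scores are uniformly accurate:} $\sqrt v\,\|\hat S_{p_i}(z,v)-S_{p_i}(z,v)\|\le e^{-L}$ for all $i,z,v$.
\item \textbf{The editor does not find it:} either $\TV(\law(\hat x_m),p_m^{v_0})>1/10$, or
\[
\Prb\Big(\|\hat x_m-\xref\|\ge\frac{w}{800}\sqrt{D/L}\Big)\ge\frac34 .
\]
\end{enumerate}
\end{theorem}

The case $m=1$ covers every method that evaluates only source and target scores, whatever its schedule or guidance weight. This includes SDEdit, SGPP, editing by inversion and FlowEdit when they are run with those two models. It also shows that the length in Theorem \ref{thm:path} cannot be replaced by the distance between the endpoints. Indeed, the path that shrinks the source to the origin and then dilates to the target has scores that are rescalings of the two endpoint scores.

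To compare the upper and lower bounds, call $(p_i)$ a \emph{bounded-speed geodesic} of length $W$ if $p_i=\law(\xi+\frac im(\xi'-\xi))$ for an optimal coupling with $\|\xi'-\xi\|_{L^2}=W$ and $\|\xi'-\xi\|\le2W$ almost surely. Take $v_0=W^2/(mD)^2$, and let the editor know $W$. For an editor that is $\frac1{10}$-realistic on all such instances, its \emph{ratio} is the worst-case value of $\cost_{1/10}(0,m)/W$.

\begin{corollary}[The Optimal Ratio]\label{cor:sharp}
Fix $c\in(0,1/2)$ and any sufficiently large constant $C_0$. For large $D$ and $1\le m\le D^{1/2-c}$, the best ratio achievable with $D^{C_0}$ queries of accuracy $\varepsilon=D^{-C_0}$ is
\[
\Theta\Big(\frac1m\sqrt{\frac{D}{\log D}}\Big),
\]
with constants depending only on $c$ and $C_0$. For $m\ge\sqrt D$, SGT has ratio at most $1+C(\sqrt D/m)^{2/3}$, with running time and $1/\varepsilon$ polynomial in $m$.
\end{corollary}

\textbf{Scope.} These results concern polynomial-time achievability. The polynomials have high degree, and we do not claim that SGT is practical as written. The prompt path of a particular trained model may be much longer than a geodesic. Finally, Theorem \ref{thm:lower} allows a score error of $e^{-L}$, and we leave the case of infinitely precise scores open.

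\begin{thebibliography}{99}\small
\bibitem{ags} L.~Ambrosio, N.~Gigli, G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.
\bibitem{ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{bansal} V.~Bansal, J.~G.~Scott. Score-guided proximal projection: a unified geometric framework for rectified flow editing. arXiv:2603.05761, 2026.
\bibitem{beigi} S.~Beigi, O.~Etesami, M.~Mahmoody, A.~Najafi. New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502, 2025.
\bibitem{benton} J.~Benton, V.~De~Bortoli, A.~Doucet, G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
\bibitem{faithful} FaithfulEdit: faithful, fast, and training-free source-to-target image editing via Schr\"odinger bridge transition. arXiv:2612.20373, 2026.
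\bibitem{guo} W.~Guo, M.~Tao, Y.~Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. ICLR, 2025.
\bibitem{gupta} S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price, Z.~Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.
\bibitem{heng} J.~Heng, A.~Doucet, Y.~Pokern. Gibbs flow for approximate transport with applications to Bayesian computation. arXiv:1509.08787.
\bibitem{kv} C.~Kipnis, S.~R.~S.~Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm.\ Math.\ Phys.}, 1986.
\bibitem{kulikov} V.~Kulikov, M.~Kleiner, I.~Huberman-Spiegelglas, T.~Michaeli. FlowEdit: inversion-free text-based editing using pre-trained flow models. arXiv:2412.08629.
\bibitem{lst} Y.~T.~Lee, R.~Shen, K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
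\bibitem{li} A.~Li, M.~Prabhudesai, S.~Duggal, E.~Brown, D.~Pathak. Your diffusion model is secretly a zero-shot classifier. ICCV, 2023.
\bibitem{liu} X.~Liu, C.~Gong, Q.~Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. arXiv:2209.03003.
\bibitem{lu} L.~Lu, X.~Chen, M.~Guo, S.~Li, J.~Wang, Y.~Shi. ChordEdit: one-step low-energy transport for image editing. arXiv:2602.19083, 2026.
\bibitem{meng} C.~Meng et al. SDEdit: guided image synthesis and editing with stochastic differential equations. ICLR, 2022.
\bibitem{nek} K.~Neklyudov, R.~Brekelmans, D.~Severo, A.~Makhzani. Action matching: learning stochastic dynamics from samples. ICML, 2023.
\bibitem{peyre} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM: COCV}, 2018.
\bibitem{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Springer, 1986.
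\bibitem{reeves} G.~Reeves, H.~D.~Pfister. Information-theoretic proofs for diffusion sampling. 2025.
\bibitem{rout} L.~Rout, Y.~Chen, N.~Ruiz, C.~Caramanis, S.~Shakkottai, W.-S.~Chu. Semantic image inversion and editing using rectified stochastic differential equations. arXiv:2410.10792.
\bibitem{sbp} P.~Schwerdtner, T.~Blickhan, B.~Peherstorfer. Two-parameter flows for learning population dynamics of physical systems. arXiv:2605.26285, 2026.
\bibitem{su} X.~Su, J.~Song, C.~Meng, S.~Ermon. Dual diffusion implicit bridges for image-to-image translation. ICLR, 2023.
\bibitem{tmm} A.~Taghvaei, P.~G.~Mehta, S.~P.~Meyn. Diffusion map-based algorithm for gain function approximation in the feedback particle filter. \emph{SIAM/ASA J.\ Uncertain.\ Quantif.}, 2020.
\bibitem{xp} Z.~Xun, E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\end{thebibliography}

\appendix

\section{Related Works}

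\textbf{Training-Free Editing.} Our starting point is the question of Bansal and Scott \citep{bansal}: how can a Jacobian-free method provably balance fidelity against realism? Their analysis describes the local dynamics and fixed points of one update rule. We instead compare with the best possible edit. Transport cost is the measure of fidelity used by FlowEdit \citep{kulikov}, whose authors note that their method is not guaranteed to reach the target distribution or the optimal map. Recent editors are motivated by dynamic optimal transport \citep{lu} and Schr\"odinger bridges \citep{faithful}. The velocity that a conditional flow induces along a path of distributions need not have minimal energy, even for Gaussians \citep{sbp}.

\textbf{Algorithmic Transport.} Beigi et al.\ \citep{beigi} pose the problem of transporting a given sample at small or optimal cost in time polynomial in the dimension. They attain the Knothe--Rosenblatt cost when the source is a product measure. To our knowledge, Theorem \ref{thm:path} is the first polynomial-time guarantee that attains the Wasserstein length of a path of arbitrary distributions from its scores.

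\textbf{Minimal-Energy Velocities.} The existence of a velocity field whose norm equals the Wasserstein speed is classical \citep{ags}. It has been approximated by training a network \citep{nek} and by kernel methods on particles \citep{tmm}, and replaced by more tractable flows \citep{heng}. The closest guarantee is that of Guo, Tao and Chen \citep{guo}. They show that the Wasserstein action of a path controls annealed Langevin sampling without isoperimetry. The optimal velocity appears only in their analysis, and their theorem concerns the law of the output. SGT also controls how far each sample moves.

\textbf{Tools.} Replacing a spectral gap by a dual energy bound is the idea of Kipnis and Varadhan \citep{kv}, and Proposition \ref{prop:poisson} is a quantitative form of it. For the relation between $W_2$ and dual Sobolev norms, see \citep{peyre}. The noising and denoising walk is the proximal sampler \citep{lst}. Lemma \ref{lem:rot} is the classical Gaussian covariance identity, written with the Maurey--Pisier rotation \citep{pisier}. Lemma \ref{lem:post} combines standard diffusion sampling analysis \citep{benton,reeves} with classification by diffusion likelihoods \citep{li}.

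\textbf{Lower Bounds.} Gupta et al.\ \citep{gupta} prove cryptographic hardness of posterior sampling. Xun and Price \citep{xp} prove a polynomial query lower bound for unconditional sampling, and we share their strategy of making informative score queries rare. In our instance each distribution is easy to sample, and the difficulty lies in finding a good coupling.

\section{Background on Gaussian Smoothing}

\subsection{From Potentials to Velocities}

\begin{lemma}\label{lem:rot}
Let $Z,G$ be independent standard Gaussians in $\R^D$. For $g\in L^2(\N(0,I))$ define
\[
Tg(z)=\int_0^{\pi/2}\E\big[g(z\cos\theta+G\sin\theta)\,G\big]\,d\theta .
\]
Then $\E\|Tg(Z)\|^2\le\Var g(Z)$. Moreover, $\E\ip{Tg(Z)}{\nabla\varphi(Z)}=\Cov(g(Z),\varphi(Z))$ for every bounded smooth $\varphi$ with bounded gradient.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $T$ is bounded on $L^2$, so it suffices to treat polynomials. Write $g=\sum_ng_n$, with $g_n$ in the Hermite space of degree $n$. Clearly $Tg_0=0$. For $n\ge1$, Gaussian integration by parts and Mehler's formula give
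\[
\E[g_n(z\cos\theta+G\sin\theta)G]=\sin\theta\;\E[\nabla g_n(z\cos\theta+G\sin\theta)]=\sin\theta\cos^{n-1}\theta\;\nabla g_n(z).
\]
Hence $Tg_n=\nabla g_n/n$. Also $\E\ip{\nabla g_n}{\nabla\varphi}=n\E[g_n\varphi]$, both for the stated $\varphi$ and for polynomials. Summing over $n$ gives the covariance identity, and $\E\|Tg\|^2=\sum_{n\ge1}\E[g_n^2]/n\le\Var g$.
\end{proof}

\subsection{Posterior Draws from Learned Scores}

\begin{lemma}\label{lem:post}
Let $W_2(q_0,q_1)\le\Lambda$, $s\in[0,1]$, $v>v_0$ and $\eta\in(0,1)$. Let $J\sim\mathrm{Bernoulli}(s)$, $X\mid J\sim q_J^{v_0}$ and $Y=X+\sqrt{v-v_0}\,Z$. Put $\bar v=v+16\Lambda^2/\eta^2$ and $H=1+\log(\bar v/v_0)$. Suppose Assumption \ref{ass} holds for $q_0,q_1$ with $\varepsilon\le\eta/(4\sqrt H)$. Then $O(DH^2/\eta^2)$ queries, with $O(D)$ further operations per query, suffice to map $Y$ to $(\hat J,\hat X)$ such that
\[
\TV\big(\law(Y,\hat J,\hat X),\law(Y,J,X)\big)\le\eta .
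\]
\end{lemma}

\begin{proof}
Let $\gamma=\eta^2/(16DH)$. Choose a grid $v_0<v_1<\dots<v_n=\bar v$ containing $v$, with $a_k:=v_{k+1}-v_k\le\gamma v_k$ and $n=O(H/\gamma)$.

Let $Q_j$ be the law of the chain $(x_0,\dots,x_n)$ with $x_0\sim q_j^{v_0}$ and independent $\N(0,a_kI)$ increments. Let $\hat Q_j$ be the law of the backward chain
\begin{equation}\label{eq:back}
x_n\sim q_0^{\bar v},\qquad x_k\mid x_{k+1}\sim\N\big(x_{k+1}+a_k\hat S_{q_j}(x_{k+1},v_{k+1}),\,a_kI\big).
\end{equation}
Its initial law is the same for both values of $j$.

\paragraph{The two chains are close.}
Fix $j$. Let $\mathsf h_k$ and $\mathcal I_k$ be the differential entropy and Fisher information of $q_j^{v_k}$. We use three standard facts: $\mathcal I_k\le D/v_k$; Fisher information decreases along the heat flow; and the derivative of entropy in the variance is half the Fisher information (de Bruijn's identity). The last two give $\mathsf h_{k+1}-\mathsf h_k\le a_k\mathcal I_k/2$.

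Under $Q_j$, the conditional entropy of $x_k$ given $x_{k+1}$ is $\mathsf h_k-\mathsf h_{k+1}+\frac D2\log(2\pi ea_k)$. By Tweedie's formula and orthogonality,
\[
\E\|x_k-x_{k+1}-a_k\hat S_{q_j}(x_{k+1},v_{k+1})\|^2\le a_kD-a_k^2\mathcal I_{k+1}+a_k^2\varepsilon^2/v_{k+1}.
\]
So the expected Kullback--Leibler divergence of the true backward kernel relative to the kernel in (\ref{eq:back}) is at most
\[
\mathsf h_{k+1}-\mathsf h_k-\frac{a_k}2\mathcal I_{k+1}+\frac{a_k\varepsilon^2}{2v_{k+1}}
\le\frac{\gamma v_k}2(\mathcal I_k-\mathcal I_{k+1})+\frac{a_k\varepsilon^2}{2v_{k+1}} .
\]
We have $\sum_ka_k/v_{k+1}\le H-1$. Summation by parts gives
\[
\sum_kv_k(\mathcal I_k-\mathcal I_{k+1})\le v_0\mathcal I_0+\sum_ka_k\mathcal I_{k+1}\le DH .
\]
The divergences therefore sum to at most $(\gamma D+\varepsilon^2)H/2\le\eta^2/16$. The initial laws differ by at most $\TV(q_0^{\bar v},q_1^{\bar v})\le\Lambda/\sqrt{\bar v}\le\eta/4$. By Pinsker's inequality, $\TV(Q_j,\hat Q_j)\le\eta/2$. Let $Q,\hat Q$ be the corresponding joint laws of $(J,x_0,\dots,x_n)$. Then $\TV(Q,\hat Q)\le\eta/2$ as well.

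\paragraph{The procedure.}
Say $v=v_r$. Set $x_r=Y$ and add Gaussian increments to obtain $x_{r+1},\dots,x_n$. Then sample $(J,x_0,\dots,x_{r-1})$ from its conditional law under $\hat Q$ given $(x_r,\dots,x_n)$. This can be done exactly. The weight of $J=j$ is $\Prb(J=j)$ times the product, over $k\ge r$, of the explicit Gaussian densities in (\ref{eq:back}), because the common initial density cancels. Given $J$, run (\ref{eq:back}) down from $x_r$. Output $(J,x_0)$.

The resulting joint law has the $Q$-marginal on $(x_r,\dots,x_n)$ and the $\hat Q$-conditional for the remaining variables. It is within $\eta/2$ of $\hat Q$, hence within $\eta$ of $Q$.
\end{proof}

\section{Proof of Proposition \ref{prop:energy}}

\begin{proof}
Write $\Var_x\psi=\Var\psi(x+\sigma Z)$. If $\|x-x'\|=r\le w$, then
\[
\chi^2\big(\N(x',\sigma^2I)\,\|\,\N(x,\sigma^2I)\big)=e^{r^2/\sigma^2}-1\le\Gamma^2r^2/\sigma^2 .
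\]
By Cauchy--Schwarz, $|P\psi(x')-P\psi(x)|^2\le(\Gamma r/\sigma)^2\Var_x\psi$. By symmetry the same holds with $\Var_{x'}\psi$. A convex combination of the two bounds gives
\[
|P\psi(x')-P\psi(x)|\le\frac{\Gamma r}{\sigma}\big((1-s)\Var_x\psi+s\Var_{x'}\psi\big)^{1/2}.
\]
Averaging over $J$ in the definition of $\fs$ shows that
\[
\ip{\fs}{\psi}=\E\big[\mathbf 1_{\|\Delta_i\|\le w}\,(P\psi(X^1)-P\psi(X^0))\big].
\]
A second application of Cauchy--Schwarz bounds its absolute value by
\[
\frac{\Gamma\ell_i}\sigma\Big(\E\big[(1-s)\Var_{X^0}\psi+s\Var_{X^1}\psi\big]\Big)^{1/2}.
\]
By (\ref{eq:energy}), this equals $\alpha_i\En(\psi)^{1/2}$.
\end{proof}

\section{Proof of Proposition \ref{prop:poisson}}

\begin{proof}
Since $R\succeq0$, we have $\ip{\psi_g}{R^Kg}=\sum_{k<K}\ip g{R^{K+k}g}\ge0$. Therefore
\[
\En(\psi_g)=\ip{\psi_g}{g-R^Kg}\le\ip{\psi_g}g\le\alpha\,\En(\psi_g)^{1/2},
\]
which is the first claim. Next, $x^{2K}(1-x)\le1/(2K)$ on $[0,1]$, so the spectral theorem gives
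\[
\En(R^{2K}g)=\ip{R^Kg}{R^{2K}(I-R)R^Kg}\le\frac{\|R^Kg\|^2}{2K}.
\]
Applying the hypothesis to $\psi=R^{2K}g$ yields $\|R^Kg\|^2=\ip g{R^{2K}g}\le\alpha\|R^Kg\|/\sqrt{2K}$.
\end{proof}

\section{Proof of Proposition \ref{prop:move}}

\begin{proof}
Each summand in (\ref{eq:update}) has absolute value at most $1/s_0$. Hence $\E\|V\|^2\le\frac{\pi^2}4\sigma^2K^2D/s_0^2$, which gives the second moment bound.

After step 1, the triple $(X,Z,Y)$ has its law under (\ref{eq:model}). The vector $V$ is generated from $(X,Z)$ and fresh randomness. Thus $Y=U+\sigma Z'$, where $U=X+\sigma Z$ and $Z'$ is a standard Gaussian \emph{independent of $(X,Z,V)$}. Also, $Z\cos\theta+G\sin\theta$ is a standard Gaussian independent of $X$. So $U_0\sim\nu_s$, and by stationarity every $U_k\sim\nu_s$.

Given $(X,Z,G,\theta)$, the $k$th summand in (\ref{eq:update}) has mean $R^kf(U_0)$. Since $\theta$ has density $2/\pi$,
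\[
b:=\E[V\mid X,Z]=\sigma\,T[\psi_f(X+\sigma\,\cdot)](Z).
\]
This is linear in $f$. Define $b_{\rm short}$ and $b_{\rm long}$ by replacing $f$ with $\fs$ and $\fl$.

\paragraph{Fidelity.}
Apply Lemma \ref{lem:rot} conditionally on $X$, then (\ref{eq:energy}) and Propositions \ref{prop:energy} and \ref{prop:poisson}:
\[
\E\|b_{\rm short}\|^2\le\sigma^2\En(\psi_{\fs})\le\sigma^2\alpha_i^2=\Gamma^2\ell_i^2 .
\]
Since $A$ is independent of $\Delta_i$,
\[
\|\fl\|_{L^1}\le\beta_i\E|A|=2\beta_i,\qquad \|\fl\|_{L^{4/3}}\le\beta_i^{3/4}\|A\|_{L^2}=\frac{\beta_i^{3/4}}{\sqrt{s(1-s)}}.
\]
The operator $R$ contracts every $L^q(\nu_s)$ with $q\ge1$, and $\E\|G\|^4\le3D^2$. H\"older's inequality gives
\[
\E\|b_{\rm long}\|\le\frac{\pi\sigma}2\,\E\big[|\psi_{\fl}(U_0)|\,\|G\|\big]\le\frac{\pi\sigma}2\,K\|\fl\|_{L^{4/3}}\,3^{1/4}\sqrt D .
\]
This proves the claim, because $3^{1/4}\pi/2<2.1$.

\paragraph{Realism.}
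For a Borel set $B$ let $\varphi(u)=\Prb(u+\sigma Z'\in B)$. This function is smooth, takes values in $[0,1]$ and has bounded gradient. For a unit vector $e$,
\[
|\partial_e^2\varphi|\le\sigma^{-2}\,\E|\ip e{Z'}^2-1|\le\sigma^{-2}.
\]
By the independence of $Z'$ and Taylor's theorem,
\[
\Prb(Y+hV\in B)=\E\varphi(U+hV)=\E\varphi(U)+h\,\E\ip b{\nabla\varphi(U)}+\mathrm{err},
\]
where $|\mathrm{err}|\le h^2\E\|V\|^2/(2\sigma^2)$. Lemma \ref{lem:rot}, applied conditionally on $X$ with test function $z\mapsto\varphi(X+\sigma z)$, and the polarized form of (\ref{eq:energy}) give
\[
\E\ip b{\nabla\varphi(U)}=\E\Cov(\psi_f(U),\varphi(U)\mid X)=\ip\varphi{(I-R)\psi_f}=\ip\varphi{f-R^Kf}.
\]
On the other hand, $\rho_{s+h}(B)=\int\varphi\,d\nu_{s+h}=\E\varphi(U)+h\ip\varphi f$ exactly. The two probabilities therefore differ by at most $h\|R^Kf\|_{L^1}+|\mathrm{err}|$. Finally,
\[
\|R^Kf\|_{L^1}\le\|R^K\fs\|_{L^2}+\|\fl\|_{L^1}\le\alpha_i/\sqrt{2K}+2\beta_i .\qedhere
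\]
\end{proof}

\section{Proof of Theorem \ref{thm:seq}}

\begin{proof}
We compare SGT with an ideal run whose marginals are exactly correct.

\paragraph{The ideal run.}
For any two laws $\mu,\mu'$, a maximal coupling gives a Markov kernel that maps $\mu$ to $\mu'$ and changes its input with probability $\TV(\mu,\mu')$. Call its application a \emph{correction}. The ideal run uses exact posterior draws. For each pair of prompts, it corrects the law of $Y$ to $\rho_{s_0}$ before the first move, to $\rho_{s+h}$ after the move at $s$, and to $\rho_1$ before the output is drawn. Proposition \ref{prop:move} then applies to every move, and the ideal output $\hat x_i$ has law exactly $p_i^{v_0}$ for $i\ge1$.

By the choice of $N$,
\begin{equation}\label{eq:var}
\sum_{\rm moves}h^2\E\|V\|^2\le\frac{3m\sigma^2K^2D}{Ns_0^2}\le\frac{\delta\sigma^2}4 .
\end{equation}
The first and last correction for each pair of prompts change the state with probability at most $s_0$ each. So the probability that any correction changes the state is at most
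\begin{equation}\label{eq:corr}
2ms_0+\frac{\Gamma\Lambda}{\sigma\sqrt{2K}}+2\sum_i\beta_i+\frac\delta8\le\frac\delta4+\frac\delta8+\frac\delta{40}+\frac\delta8 .
\end{equation}

\paragraph{Learned scores.}
There are $M=mN(K+1)+m$ posterior draws. Implement each by Lemma \ref{lem:post}, with $\eta=\delta/(4M)$ and $v\in\{v_0+\sigma^2,v_0+2\sigma^2\}$. The quantities $K,N,M,H$ are bounded by a fixed power of $\mathsf P$. This gives the stated running time and the requirement on $\varepsilon$.

Couple the actual and ideal runs so that they share the input and all noise variables outside the posterior draws. While they agree, couple each posterior draw maximally given its common input. In the ideal run, the input of every draw has exactly the law assumed in Lemma \ref{lem:post}. So the first disagreement occurs at a given draw with probability at most $\eta$. All draws together contribute at most $\delta/4$.

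\paragraph{Long displacements.}
Since $h\le s_0$, for each grid value $s$ and each $s'\in[s,s+h]$ we have $s'(1-s')\le2s(1-s)$. Summing over the grid,
\[
\sum_s\frac h{\sqrt{s(1-s)}}\le\sqrt2\int_0^1\frac{ds'}{\sqrt{s'(1-s')}}=\sqrt2\,\pi .
\]
By Proposition \ref{prop:move} and (\ref{eq:tail}),
\[
\E\sum_{\rm moves}h\|b_{\rm long}\|\le10\sigma K\sqrt D\sum_i\beta_i^{3/4}\le\frac{\sigma\delta}8 .
\]
Hence $\sum h\|b_{\rm long}\|\le\sigma$ except with probability $\delta/8$.

Let $E$ be the event that this bound holds, no correction changes the state, and the two runs agree. Adding $\delta/4+\delta/8$ to (\ref{eq:corr}) gives $\Prb(E^c)\le0.9\,\delta$. In particular SGT is $\delta$-realistic. From now on all variables belong to the ideal run.

\paragraph{Motion of the noisy state.}
Let $Y^{(0)}$ be the initial state and $Y^{(i)}$ the state from which $\hat x_i$ is drawn. On $E$,
\[
Y^{(j)}-Y^{(i)}=\sum hb_{\rm short}+\sum hb_{\rm long}+\sum h(V-b),
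\]
where the sums run over the moves in between. The first sum has $L^2$ norm at most $\Gamma(\ell_{i+1}+\dots+\ell_j)$ by Minkowski's inequality. The second has norm at most $\sigma$ on $E$. Each term of the third has mean zero given the preceding moves and its own $(X,Z)$. These terms are therefore orthogonal, and by (\ref{eq:var}) their sum has $L^2$ norm at most $\sigma/2$. Thus
\begin{equation}\label{eq:motion}
\|(Y^{(j)}-Y^{(i)})\mathbf 1_E\|_{L^2}\le\Gamma(\ell_{i+1}+\dots+\ell_j)+2\sigma .
\end{equation}

\paragraph{Removing the noise.}
For every $i\ge0$, the vector $\zeta_i=Y^{(i)}-\hat x_i$ is a centered Gaussian with covariance at most $3\sigma^2I$. If $d=D$, the theorem follows from (\ref{eq:motion}) and $\|\zeta_i\|_{L^2}\le\sigma\sqrt{3D}$.

Otherwise, fix a $\sigma$-net of at most $e^d$ points for each support, and let $c_i$ be the point of the $i$th net nearest to $\hat x_i$. Then $\|\hat x_i-c_i\|_{L^2}\le\sigma+\sqrt{v_0D}\le2\sigma$. When $c_j\ne c_i$, the direction of $c_j-c_i$ belongs to a deterministic set $\mathcal D$ of at most $e^{2d}$ unit vectors. Taking the inner product with this direction gives
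\[
\|c_j-c_i\|\le\|Y^{(j)}-Y^{(i)}\|+\sum_{k\in\{i,j\}}\Big(\|\hat x_k-c_k\|+\max_{u\in\mathcal D}|\ip u{\zeta_k}|\Big).
\]
By the Gaussian tail bound and a union bound, each maximum has $L^2$ norm at most $C\sigma\sqrt d$. Together with (\ref{eq:motion}) and the triangle inequality, this completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:path}}

\begin{proof}
Let $C_1$ be the constant in the error term of Theorem \ref{thm:seq}. Choose
\[
\sigma=\frac{\tau}{2C_1\sqrt D},\qquad w=\sigma\sqrt{\frac{\tau}{2\Lambda}} .
\]
Then $\Gamma=e^{\tau/(4\Lambda)}\le1+\tau/(2\Lambda)$, and $v_0\le\sigma^2/D$ if $c$ is small enough. The value of $K$ does not depend on $m$, so we may set
\[
m=\big\lceil(80K\sqrt D/\delta)^2(\Lambda/w)^3\big\rceil .
\]
Use optimal couplings between consecutive prompts. Then $\ell_i=W_2(p_{(i-1)/m},p_{i/m})\le\Lambda/m$, and Chebyshev's inequality gives $\beta_i\le\Lambda^2/(mw)^2$. Hence $\sum_i\beta_i^{3/4}\le m^{-1/2}(\Lambda/w)^{3/2}$, which implies (\ref{eq:tail}).

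All parameters of Theorem \ref{thm:seq} are polynomial in the present $\mathsf P$. Since $\Len[0,1]\le\Lambda$, that theorem gives
\[
\cost_\delta(i,j)\le\Big(1+\frac\tau{2\Lambda}\Big)\Len[i/m,j/m]+\frac\tau2\le\Len[i/m,j/m]+\tau .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
The statement is invariant under scaling, so take $w=400\sqrt{L/D}$. Then $mw\le1/4$, and the distance in part 3 equals $1/2$. For $u$ uniform on the unit sphere, a unit vector $e$ and $t\ge0$, we use the cap bound $\Prb(\ip eu\ge t)\le\exp(-Dt^2/2)$ \citep{ball}.

\paragraph{The distributions.}
Let $\mathcal C\ni0$ be a maximal subset of $\R^D$ with pairwise distances at least $1$. By maximality, the unit balls centered at points of $\mathcal C\cap B(x,3)$ cover $B(x,2)$. Comparing volumes,
\begin{equation}\label{eq:dense}
|\mathcal C\cap B(x,3)|\ge2^D\qquad\text{for every }x .
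\end{equation}
Write $\mathcal C_r=\mathcal C\cap B(0,r)$. Packing gives $|\mathcal C_r|\le(2r+1)^D$. For large $D$ there is $r\in[7,D^2]$ with $|\mathcal C_{r-7}|\ge0.99|\mathcal C_r|$. Otherwise $|\mathcal C_{D^2}|\ge0.99^{-\lfloor D^2/7\rfloor}$, which contradicts the packing bound. Fix such an $r$.

Draw independent uniform unit vectors $u_x$ for $x\in\mathcal C_r$, and set
\[
p_i=\frac1{|\mathcal C_r|}\sum_{x\in\mathcal C_r}\Big(\frac1{10}\delta_x+\frac9{10}\delta_{x+iwu_x}\Big).
\]
We call these atoms \emph{fixed} and \emph{moving}. Each moving atom of $p_m$ is at distance exactly $mw$ from the support of $p_0$. So the coupling that sends nine tenths of the mass at $x$ to $x+mwu_x$ is optimal, and part 1 follows.

\paragraph{The score estimates.}
Let $\Phi_p(z,v)=\sqrt v\,S_p(z,v)$. By Tweedie's formula, this is the posterior mean minus $z$, divided by $\sqrt v$. As $p$ ranges over laws on $B(0,r+1)$, these maps are uniformly Lipschitz on compact subsets of $\R^D\times(0,\infty)$, because the derivatives of the posterior mean are covariances of bounded functions. We may therefore partition $\R^D\times(0,\infty)$ into countably many Borel cells on which every such $\Phi_p$ varies by at most $e^{-L}/2$. Fix a representative point in each cell.

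On each cell, define $\sqrt v\,\hat S_{p_i}$ to be the value of $\Phi_{p_i}$ at the representative, plus a vector uniform in $[-\kappa,\kappa]^D$, where $\kappa=e^{-L}/(2\sqrt D)$. These vectors are independent over cells and prompts. Part 2 holds for every realization. We may assume that the editor queries only representatives and never repeats a query.

\paragraph{One atom is almost invisible.}
Condition on the input $\xref=x\in\mathcal C_{r-7}$ and on all $u_{x'}$ with $x'\ne x$. Write $u=u_x$. For $i\ge1$, let $p_i^-$ be $p_i$ with the atom $x+iwu$ deleted and the rest renormalized. Let $p_0^-=p_0$. None of these laws depends on $u$.

Consider a query $(z,v)$ and put $y=z-x$. Say that it \emph{exposes} $u$ if $\|y\|\le50$ and $\ip yu>w/4$. By the cap bound, a fixed query exposes $u$ with probability at most $\exp(-Dw^2/80000)=e^{-2L}$. We claim that every other query satisfies
\begin{equation}\label{eq:invisible}
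\|\Phi_{p_i}(z,v)-\Phi_{p_i^-}(z,v)\|\le e^{-17L}.
\end{equation}
This is trivial for $i=0$, so let $i\ge1$. An atom at $x+a$ has posterior weight proportional to its mass times $e^{g(a)/v}$, where $g(a)=\ip ya-\|a\|^2/2$. Let $\omega$ be the posterior weight of $x+iwu$. All points of $\mathcal C$ within distance $7$ of $x$ are fixed atoms.
\begin{itemize}
\item Suppose $\|y\|\le50$ and $\ip yu\le w/4$. Then $g(iwu)\le-w^2/4$. The fixed atom at $x$ has $g=0$. By (\ref{eq:dense}), at least $2^D$ fixed atoms have $\|a\|\le3$, and hence $g(a)\ge-155$.
\item Suppose $\|y\|>50$. Then $g(iwu)\le\|y\|/4$. By (\ref{eq:dense}), at least $2^D$ fixed atoms have $a\in B(4y/\|y\|,3)$. These satisfy $g(a)\ge\|y\|-49/2\ge g(iwu)+13$.
\end{itemize}
In both cases,
\[
\omega\le9\,e^{-w^2/(4v)}\min\{1,\,2^{-D}e^{155/v}\}.
\]
Now $e^{-w^2/(8v)}/\sqrt v\le2/w$. If $v\le1000/D$, then $e^{-w^2/(8v)}\le e^{-20L}$. If $v>1000/D$, then $2^{-D}e^{155/v}\le e^{-D/2}\le e^{-20L}$. Hence $\omega/\sqrt v\le18e^{-20L}/w$.

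Deleting the atom moves the posterior mean by at most $\omega$ times the diameter of the support, which is at most $3D^2$. The left side of (\ref{eq:invisible}) is thus at most $54D^2e^{-20L}/w\le D^{5/2}e^{-20L}\le e^{-17L}$, as claimed.

\paragraph{The editor misses the nearby atom.}
Consider a \emph{null run}, in which the estimates are built from $p_i^-$ in place of $p_i$. Its queries and output are independent of $u$. Given $u$, couple it with the real run one query at a time. Suppose the runs have agreed so far and the next query does not expose $u$. By (\ref{eq:invisible}), the two answers are uniform on cubes whose centers differ by at most $\sqrt De^{-17L}$ in $\ell^1$ norm. They can be made equal except with probability $\sqrt De^{-17L}/(2\kappa)\le e^{-15L}$.

Each query of the null run exposes $u$ with probability at most $e^{-2L}$. So the runs differ with probability at most $e^L(e^{-2L}+e^{-15L})\le2e^{-L}$.

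Let $F$ be the event $\|\hat x_m-x-mwu_x\|\le mw/2$, where $x=\xref$. On $F$, the direction of $\hat x_m-x$ has inner product at least $1/2$ with $u_x$. In the null run this has probability at most $e^{-D/8}$. The input lies outside $\mathcal C_{r-7}$ with probability at most $0.01$. Averaging over everything, the real run has
\[
\Prb(F)\le0.01+2e^{-L}+e^{-D/8}\le0.02
\]
for large $D$. Fix directions and score estimates for which $\Prb(F)\le0.02$, the probability now being over the input and the editor's randomness.

\paragraph{Realism forces a large edit.}
Since $v_0\le w^2/(400D)$, Markov's inequality shows that a sample of $p_m^{v_0}$ lies within $mw/2$ of a moving atom with probability at least $0.9\cdot0.99$. If $\TV(\law(\hat x_m),p_m^{v_0})\le0.1$, the same holds for $\hat x_m$ with probability at least $0.79$. Excluding $F$, with probability at least $0.77$ the output lies within $mw/2$ of $x'+mwu_{x'}$ for some $x'\ne\xref$. In that case $\|\hat x_m-\xref\|\ge1-\frac32mw\ge\frac12$.
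\end{proof}

\section{Proof of Corollary \ref{cor:sharp}}

\begin{proof}
On a bounded-speed geodesic take $\Delta_i=(\xi'-\xi)/m$, $w=2W/m$ and $\Lambda=W$. Then $\sum_i\ell_i=W$ and every $\beta_i=0$. For $0<a\le\sqrt D$, the choice $\sigma=w/a$ satisfies $v_0\le\sigma^2/D$. Theorem \ref{thm:seq} bounds the ratio of SGT by
\[
e^{a^2/2}+\frac{C\sqrt D}{ma}.
\]
For $m\le D^{1/2-c}$ take $a^2=c\log D$. Then $\Gamma=D^{c/2}$, so $\mathsf P$ is polynomial in $D$. The second term is at least of order $D^c/\sqrt{\log D}$ and dominates the first. This gives the upper bound. For $m\ge\sqrt D$ take $a=(\sqrt D/m)^{1/3}\le1$, which gives the ratio $1+C(\sqrt D/m)^{2/3}$.

For the lower bound, apply Theorem \ref{thm:lower} with $L=C_0\log D$ and $w=W/(\sqrt{0.9}\,m)$. For large $D$ its conditions on $m$ and $v_0$ hold. Its instance is a bounded-speed geodesic of length $W$, and it satisfies Assumption \ref{ass} with $\varepsilon=D^{-C_0}$. After any event of probability $1/10$ is removed, the large edit in part 3 still has probability at least $0.65$. Hence
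\[
\cost_{1/10}(0,m)\ge\frac{\sqrt{0.65}}{800}\cdot\frac Wm\sqrt{\frac{D}{C_0\log D}} .\qedhere
\]
\end{proof}

\end{document}
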